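\documentclass{amsart}
\title[Incremental clustering without extra clusters]{On incremental clustering for the sum of diameters without extra clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newtheorem{ex}[defn]{Example}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\begin{abstract}
An incremental clustering method receives points one at a time and may merge its clusters, but never split them. For the sum of the cluster diameters, Charikar and Panigrahy gave in 2001 such a method which stays within a constant factor of the best $k$-clustering, using $O(k)$ clusters. We prove that $k$ clusters suffice. The same holds for every $\ell_p$ norm of the diameters, with a constant independent of $p$. The method is deterministic, takes its decisions from $k+1$ stored points and ranks the possible mergers by the dimension of a simplex in the Rips complex. We also prove that, for finite $p$, no constant is possible if the clusterings for the different values of $k$ must form a dendrogram.
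\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Charikar, Chekuri, Feder and Motwani introduced in \cite{CCFM} a model for clustering a data set which keeps growing. An integer $k$ is fixed and the points of a metric space arrive one by one. After each arrival the method outputs a partition of the points seen so far. Three properties are desired:

\begin{itemize}
\item Size: there are at most $k$ blocks.
\item Monotonicity: two points which share a block will share a block ever after.
\item Competitiveness: the cost is at most a constant times the cost of the best partition of the current points into at most $k$ blocks.
\end{itemize}

They proved that the three are compatible when the cost is the largest diameter of a block.

A classical alternative is the sum of the diameters, which is less prone to cut a natural cluster into pieces. Charikar and Panigrahy studied it in \cite{CP}. They gave an offline constant factor approximation with $k$ blocks, and a monotone method with constant ratio which uses $O(k)$ blocks. Thus, their incremental method gives up the first property. To our knowledge, it has remained open whether this is necessary. For some objectives it is: for $k$-median, deterministic monotone methods with $k$ blocks have ratio $\Omega(k)$, while $O(k)$ blocks allow a constant ratio. See \cite{CP} and \cite{Fo}.

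Later work on the sum of radii or diameters of a changing set relaxes the problem in other ways. In \cite{FK} and \cite{HLM} the bound on the number of blocks is replaced by a fee for each block. In \cite{BEF} there are $k$ blocks, but they may be split.

We prove that no relaxation is needed.

\begin{thm}\label{Th: main}
For every $k\geq 1$ and every $1\leq p<\infty$ there is a deterministic monotone method with at most $k$ blocks such that, in every metric space and after every arrival, the $\ell_p$ norm of the diameters of its blocks is at most $2304$ times the minimum over all partitions into at most $k$ blocks. The method takes its decisions from at most $k+1$ stored points and uses $O(k^2\log (k+1))$ amortized operations per point.
\end{thm}

The case $p=1$ answers the question above. We have not tried to optimize the constant.

Our starting point is the work of Mart\'inez-P\'erez \cite{M}, which introduces property $A2$: adding points to the input never increases the height at which two old points are joined in the dendrogram. Monotonicity is the analogous requirement for a single partition and an ordered input. (For random tree embeddings, it is studied in \cite{CH}.) Our merging rule resembles the rule of $\alpha$-unchaining single linkage, see \cite{M1} and \cite{M}, where a merger must be supported by a Rips simplex of large enough dimension and a short edge alone may not be sufficient. For the sum of diameters this dimension has a precise meaning. Merging the blocks at the vertices of an $m$-simplex frees $m$ of the $k$ available places, while the diameter of the simplex is paid only once.The other ingredients have well-known sources. Separated centers and the doubling of a scale come from \cite{CCFM}. Choosing the least cost per unit of progress is the greedy rule for covering problems, applied to merging components in \cite{KR}. Our free contractions are modelled on the tight balls of the primal-dual method of \cite{CP}.

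The usual analysis of such a greedy rule gives a harmonic sum, and so loses a factor $\log k$. The main new step, Proposition \ref{Prop: total}, removes this loss. We look at the moment when the method pays its highest price. Few mistakes can be made at a comparable price. A much cheaper simplex cannot consist mostly of points from distinct small optimal blocks which had a center at that moment, because a cheap simplex would have been available then too.

Table \ref{table} compares the results.

\section{Background and notation}

Let $(X,d)$ be a metric space and let $x_1,x_2,\dots$ be distinct points of $X$. We write $X_n=\{x_1,\dots,x_n\}$, and $B(z,r)$ for the closed ball in $X$. The members of a partition are called \emph{blocks}. For $1\leq p<\infty$ and a partition $\Pi$ of $X_n$, let
\[
\cost_p(\Pi):=\Big(\sum_{K\in \Pi}\diam(K)^p\Big)^{1/p}.
\]
Let $\opt_p(X_n,k)$ be the least cost of a partition of $X_n$ into at most $k$ blocks.

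\begin{rem}\label{Rem: opt}
Restricting a partition to a subset increases neither its cost nor its number of blocks. Hence, $\opt_p(X_n,k)$ is nondecreasing in $n$.
\end{rem}

\begin{defn}
An \emph{incremental $k$-clustering method} outputs, for every $n$, a partition $\Pi_n$ of $X_n$ which depends only on the distances between $x_1,\dots,x_n$, in such a way that:
\begin{itemize}
\item[1.] $\Pi_n$ has at most $k$ blocks,
\item[2.] every block of $\Pi_n$ is contained in a block of $\Pi_{n+1}$.
\end{itemize}
It is \emph{$c$-competitive} if $\cost_p(\Pi_n)\leq c\cdot\opt_p(X_n,k)$ for every input and every $n$.
\end{defn}

Given a finite set $Z\subset X$, the simplices of the \emph{Rips complex} $F_t(Z)$ are the nonempty subsets $\Delta\subset Z$ with $\diam(\Delta)\leq t$, and $\dim(\Delta)=\#(\Delta)-1$.

A number is called \emph{dyadic} if it is $2^i$ for some $i\in\mathbb{Z}$. We write $a^+=\max\{a,0\}$. We will often use that $a^p+b^p\leq (a+b)^p$ for $a,b\geq 0$.

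\section{Linkage methods and dendrograms}

In this section we show that two natural approaches cannot give a constant ratio. In both cases the input is an ultrametric space.

\subsection{Merging the closest pair}

The first approach opens a block for each new point and, whenever there are $k+1$ blocks, merges the two which are closest for single, complete or average linkage.

\begin{ex}\label{Ex: pairs}
Let $k=3q+1$. Consider $q$ groups of two points at distance $1$, one group of $q+1$ points at mutual distance $2$, and $q$ groups of one point, which arrive last. Points in different groups are at distance $3$.

Each of the last $q$ arrivals forces a merger, and the three linkages choose a pair at distance $1$ every time. The final cost is $q^{1/p}$. Merging instead the group of $q+1$ points leaves $k$ blocks at cost $2$. Thus, the ratio is at least $q^{1/p}/2$.
\end{ex}

The right choice here is a simplex which is a little wider than the shortest edges but has much higher dimension.

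\subsection{Cutting a dendrogram}

The second approach keeps a single dendrogram, whose levels are indexed by $k$, and lets each level change only by mergers.

\begin{prop}\label{Prop: dendrogram}
Let $L\geq 1$ be an integer. Suppose that for every $k$ we have an incremental $k$-clustering method, with outputs $\Pi_{n,k}$, and that $\Pi_{n,k+1}$ always refines $\Pi_{n,k}$. If all these methods are $c$-competitive on inputs of at most $2^{L+2}$ points, then $c\geq L^{1/(2p)}$.
\end{prop}

\begin{proof}
Let $a=L^{1/(2p)}$ and suppose that $c<a$. For $1\leq i\leq L$, let $G_i$ consist of $2^{i-1}+1$ points at mutual distance $1$. These groups have $S=2^L+L-1$ points in total. Let $G_0$ consist of $S+1$ points at mutual distance $a$. Points in different groups are at distance $L$. The groups arrive in the order $G_0,\dots,G_L$. Let $n_i=\#(G_0\cup\dots\cup G_i)$, so that $n_L=2S+1\leq 2^{L+2}$.

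For $i\geq 1$ let $k_i=n_i-2^{i-1}$. Merging $G_i$ shows that $\opt_p(X_{n_i},k_i)\leq 1$. Since $c<a\leq L$, every block of $\Pi_{n_i,k_i}$ with more than one point lies in one of $G_1,\dots,G_i$. Mergers inside $G_1,\dots,G_{i-1}$ reduce the number of blocks by at most $2^{i-1}-1$. Therefore, two points of $G_i$ share a block of $\Pi_{n_i,k_i}$.

Now, let $k=S+1$. Since $k\leq k_i$, those two points share a block of $\Pi_{n_i,k}$, and hence of $\Pi_{n_L,k}$. Then, either some block of $\Pi_{n_L,k}$ meets two groups or there are $L$ blocks of diameter $1$. In both cases the cost is at least $L^{1/p}=a^2$. Merging $G_0$ gives $\opt_p(X_{n_L},k)\leq a$. Thus $c\geq a$, a contradiction.
\end{proof}

\section{Simplex linkage and its basic properties}

From now on, $k$ and $p$ are fixed. Let us define the method of Theorem \ref{Th: main}, which we call \emph{simplex linkage}.

Every block has a distinguished point $z$, its \emph{center}, and a number $\rho(z)$ which is either $0$ or dyadic. Let $Z$ be the current set of centers and let
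\[
\Phi:=\sum_{z\in Z}\rho(z)^p.
\]

Given $z\in Z$ and a dyadic $r$, the set $\Delta(z,r):=Z\cap B(z,r)$ is a simplex of $F_{2r}(Z)$.

\begin{defn}
The pair $(z,r)$ is a \emph{candidate} if $\dim(\Delta(z,r))\geq 1$. In that case:
\begin{itemize}
\item Its \emph{radius} is $r$ and its \emph{price} is $r^p/\dim(\Delta(z,r))$.
\item It is \emph{free} if $\sum_{v\in\Delta(z,r)}\rho(v)^p\geq r^p$.
\item To \emph{contract} it is to merge the blocks of all the centers in $B(z,2r)$ into one block with center $z$, and to set $\rho(z):=r$.
\end{itemize}
\end{defn}

The method also keeps a dyadic \emph{scale} $\Lambda$. When $x_{k+1}$ arrives, $\Lambda$ is initialized to the largest dyadic number not exceeding the minimal distance between two points of $X_{k+1}$. A \emph{phase} is a maximal period during which $\Lambda$ is constant.

The contractions made in step 3 below are called \emph{paid}. At the beginning of each phase, the \emph{allowed} candidates are those of radius at most $4\Lambda$. Once a paid contraction of radius greater than $\Lambda$ has been made, only those of radius at most $\Lambda$ are allowed for the rest of the phase.

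When a point $x$ arrives, the method proceeds as follows, breaking ties by any fixed rule.

\begin{itemize}
\item[1)] If $x\in B(z,4\rho(z))$ for some center $z$, add $x$ to the block of one such $z$. Otherwise, create the block $\{x\}$ with center $x$ and $\rho(x)=0$.

\item[2)] While there is a free candidate, of any radius, contract it.

\item[3)] If there are at most $k$ centers, output the partition. Otherwise, there are exactly $k+1$. Take an allowed candidate $(z,r)$ of least price.
\begin{itemize}
\item[i)] If it exists and $\Phi+r^p\leq (72\Lambda)^p$, contract it and output the partition.
\item[ii)] If not, double $\Lambda$ and repeat step 3.
\end{itemize}
\end{itemize}

Every contraction removes at least one center, and step 3 succeeds when $\Lambda$ is large enough. Blocks are never split. Hence, this is an incremental $k$-clustering method. Notice also that a point can become a center only when it arrives.

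\medskip

\textbf{Notation:} Let $U:=\bigcup_{z\in Z}B(z,4\rho(z))$. A point which lies in $U$ when it arrives never becomes a center.

\begin{prop}\label{Prop: basic}
The following properties hold at all times.
\begin{itemize}
\item[(a)] $d(z,z')>2\max\{\rho(z),\rho(z')\}$ for any two distinct centers $z,z'$.
\item[(b)] If $(z,r)$ is a candidate, then $\rho(v)\leq r/4$ for every $v\in\Delta(z,r)$, and $\rho(v)\leq r/2$ for every center $v\in B(z,2r)$.
\item[(c)] The block of $z$ is contained in $B(z,4\rho(z))$, and $U$ never loses a point.
\item[(d)] $\Phi\leq (72\Lambda)^p$ during each phase, and $\Phi\leq(36\Lambda)^p$ at its beginning.
\end{itemize}
\end{prop}

\begin{proof}
First, (a) implies (b). Indeed, $\rho(v)<d(z,v)/2$ for every center $v\neq z$, and $\rho(z)<r/2$ because $\Delta(z,r)$ has a second vertex. It suffices to recall that $r$ and the nonzero values of $\rho$ are dyadic.

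Step 1 clearly preserves (a) and (c). After contracting $(z,r)$, every other center is at distance more than $2r$ from $z$, so (a) is preserved. By (b), each center $v$ involved in the contraction had $B(v,4\rho(v))\subset B(z,4r)$. This gives (c).

A contraction increases $\Phi$ by at most $r^p-\sum_{v\in\Delta(z,r)}\rho(v)^p$. Thus, free contractions do not increase $\Phi$, and paid ones respect the first bound in (d) by the test in step 3. The first phase begins with $\Phi=0$ and the others begin by doubling $\Lambda$, which gives the second bound.
\end{proof}

\section{Competitiveness of simplex linkage}

By Proposition \ref{Prop: basic}, the cost of the output is at most a constant times $\Lambda$. It remains to see that $\Lambda$ is not doubled once it has reached twice the optimal cost.

\medskip

\textbf{Notation:} Up to Corollary \ref{Cor: phase}, we fix a moment, called \emph{the present}, when step 3 is about to be applied to $k+1$ centers after the arrival of $x_n$. Let $\omega:=\opt_p(X_n,k)$ and assume that
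\[
\Lambda\geq 2\omega.
\]
Fix an optimal partition $C_1,\dots,C_k$ of $X_n$, adding empty sets of diameter $0$ if necessary. We call these sets \emph{optimal blocks}. At earlier moments, some of their points may not have arrived yet.

A \emph{move} is a paid contraction made in the current phase before the present. Moves are ordered by time. If the move $t$ contracts $(z_t,r_t)$, let $\Delta_t$ be its simplex, $m_t=\dim(\Delta_t)$ and $\pi_t=r_t^p/m_t$. The points of $\Delta_t$ are the \emph{vertices} of $t$. Let $e_t$ be the number of optimal blocks containing no center just before $t$. A move is \emph{large} if $r_t>\Lambda$. There is at most one large move.

\subsection{Prices}

Let $q_i$ be the number of centers in $C_i$ just before a move $t$. There are $k+1$ centers and they lie in exactly $k-e_t$ optimal blocks. Hence,
\begin{equation}\label{Eq: excess}
\sum_{i=1}^k (q_i-1)^+=e_t+1.
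\end{equation}

\begin{lemma}\label{Lem: price}
For every move $t$ and every $i$,
\[
(q_i-1)^+\pi_t\leq (2\diam(C_i))^p,\qquad\text{and}\qquad (e_t+1)\pi_t\leq (2\omega)^p.
\]
Moreover, there is an allowed candidate at the present.
\end{lemma}

\begin{proof}
Suppose $q_i\geq 2$ and let $D=\diam(C_i)>0$. Take a center $z\in C_i$ and a dyadic $r\in[D,2D)$. Then $r<2\omega\leq\Lambda$ and $\dim(\Delta(z,r))\geq q_i-1$. Thus, $(z,r)$ is allowed and its price is at most $(2D)^p/(q_i-1)$. This proves the first inequality. Adding over $i$ and using \eqref{Eq: excess} gives the second one. At the present some optimal block contains two centers, and the same construction gives an allowed candidate.
\end{proof}

\begin{lemma}\label{Lem: closing}
Suppose that a move $t$ has a vertex in an optimal block $C$ and that $r_t\geq\frac32\diam(C)$. Then, after $t$, no point of $C\setminus\{z_t\}$ is ever a center.
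\end{lemma}

\begin{proof}
We have $C\subset B(z_t,2r_t)$. The contraction removes every center of this ball except $z_t$. By Proposition \ref{Prop: basic}(c), $C\subset U$ from then on, so the points of $C$ which arrive later do not become centers.
\end{proof}

If there is at least one move, let $\pi^*$ be the highest price of a move and let $t^*$ be the first move with this price. The next lemma is the reason for allowing one large move.

\begin{lemma}\label{Lem: peak}
Just before $t^*$, every candidate of radius at most $4\Lambda$ has price at least $\pi^*$.
\end{lemma}

\begin{proof}
It is enough to show that $t^*$ does not come after a large move. Let $t$ be a large move and let $s$ be a later move. We prove that $\pi_s\leq\pi_t$.

Since $r_t$ and $\Lambda$ are dyadic, $r_t\geq2\Lambda\geq4\omega$. By Lemma \ref{Lem: price},
\[
e_t+1\leq m_t\,(2\omega/r_t)^p\leq m_t/2.
\]
By \eqref{Eq: excess}, the $m_t+1$ vertices of $t$ lie in at least $m_t-e_t$ optimal blocks. Lemma \ref{Lem: closing} applies to all of them, and only one contains $z_t$. Hence, $e_s+1\geq m_t-e_t\geq m_t/2$. Using Lemma \ref{Lem: price} again,
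\[
\pi_s\leq \frac{2(2\omega)^p}{m_t}\leq\frac{r_t^p}{m_t}=\pi_t. \qedhere
\]
\end{proof}

\subsection{Distribution of $\Phi$ among the moves}

We do not bound the total amount paid by the moves, but only the part which is still present in $\Phi$. To follow it, we give to the block of each center $z$ some \emph{tickets}, with nonnegative values adding up to $\rho(z)^p$. They are used only in the proof.

\begin{itemize}
\item At the beginning of the phase, each block receives one ticket of value $\rho(z)^p$. Blocks created later in step 1 receive none.
\item At a move $t$, all the tickets of the merged blocks are destroyed. The new block receives \emph{the ticket of $t$}, of value $r_t^p$.
\item At a free contraction $(z,r)$, the new block keeps the tickets of the blocks with center in $\Delta(z,r)$. Their values are multiplied by
\[
r^p\Big/\sum_{v\in\Delta(z,r)}\rho(v)^p\leq 1.
\]
The tickets of the other merged blocks are destroyed.
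\end{itemize}

The value of a ticket never increases. Let $w_t\leq r_t^p$ be the present value of the ticket of $t$, with $w_t=0$ if it has been destroyed. By Proposition \ref{Prop: basic}(d), at the present,
\begin{equation}\label{Eq: potential}
\Phi\leq(36\Lambda)^p+\sum_t w_t.
\end{equation}
We divide $w_t$ equally among the vertices of $t$. Each one gets the \emph{share}
\[
\sigma_t:=\frac{w_t}{m_t+1}\leq\pi_t.
\]

\begin{rem}\label{Rem: support}
If the block of $z$ holds the ticket of $t$, then $\Delta_t\subset B(z,\frac43\rho(z))$. This is clear when the ticket is created. If the ticket survives a free contraction $(z,r)$, then by Proposition \ref{Prop: basic}(b) the vertices of $t$ are within distance $r+\frac43\cdot\frac r4=\frac43r$ of $z$.
\end{rem}

\begin{defn}
Let $u$ be a vertex of a move $t$ and let $C$ be the optimal block containing $u$. We say that $u$ is \emph{exceptional} in $t$ if it is the only vertex of $t$ in $C$ and $r_t\geq\frac32\diam(C)$. Otherwise, it is \emph{ordinary} in $t$.
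\end{defn}

\textbf{Notation:} Let $a_t$ and $b_t$ be the numbers of ordinary and exceptional vertices of $t$, respectively. Thus, $a_t+b_t=m_t+1$.

\medskip

The shares of the ordinary vertices can be charged to their own optimal blocks.

\begin{prop}\label{Prop: ordinary}
$\sum_t a_t\sigma_t\leq(14\omega)^p$.
\end{prop}

\begin{proof}
Let $C$ be an optimal block of diameter $D$. It suffices to show that the shares of the ordinary vertices in $C$, over all the moves, add up to at most $(14D)^p$. We may assume that there is such a vertex, which implies $D>0$. Let $t$ be the last move with an ordinary vertex in $C$.

Just before $t$, let $Y$ be the set of centers whose block holds the ticket of some move with a vertex in $C$. We claim that $\rho(y)<\frac32D$ for every $y\in Y$. Otherwise, by Remark \ref{Rem: support}, $C\subset B(y,2\rho(y))$. By Proposition \ref{Prop: basic}(a), no center other than $y$ lies in $C$, so $y$ is the only vertex of $t$ in $C$. By Proposition \ref{Prop: basic}(b), $r_t\geq4\rho(y)\geq\frac32D$. Then, $y$ is exceptional in $t$, contrary to the choice of $t$.

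By the claim and Remark \ref{Rem: support}, every point of $Y$ is within distance $2D$ of a point of $C$. Thus, $\diam(Y)\leq5D$. If $\#(Y)\geq2$, take $y\in Y$ and a dyadic $r\in[5D,10D)$. Then $Y\subset\Delta(y,r)$, and the candidate $(y,r)$ is not free because step 2 has been completed. Therefore,
\[
\sum_{v\in Y}\rho(v)^p\leq(10D)^p.
\]
If $\#(Y)\leq1$, this follows directly from the claim. Since values never increase, the moves before $t$ contribute at most $(10D)^p$.

It remains to consider $t$ itself. If $r_t<\frac32D$, it contributes at most $w_t\leq(2D)^p$. Otherwise, it has $q\geq2$ vertices in $C$ and, by Lemma \ref{Lem: price}, it contributes
\[
q\sigma_t\leq2(q-1)\pi_t\leq2(2D)^p.
\]
The total is at most $(10D)^p+2(2D)^p\leq(14D)^p$.
\end{proof}

The share of an exceptional vertex is not controlled by the diameter of its optimal block. These vertices have to be counted.

\begin{lemma}\label{Lem: exceptional}
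The following hold.
\begin{itemize}
\item[(a)] For every move $s$, $\sum_{t<s}(b_t-1)^+\leq e_s$.
\item[(b)] For every optimal block $C$, at most one move $t$ with $w_t>0$ has an exceptional vertex in $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The exceptional vertices of $t$ lie in $b_t$ different optimal blocks, and at least $(b_t-1)^+$ of these do not contain $z_t$. Those blocks contain a center just before $t$ and, by Lemma \ref{Lem: closing}, never again. Hence, different moves give different blocks, and all the blocks given by the moves $t<s$ are counted in $e_s$.

(b) Suppose that $t$ has an exceptional vertex in $C$ and that a later move $s$ has a vertex in $C$. By Lemma \ref{Lem: closing}, this vertex is $z_t$. Thus, $z_t$ is still a center just before $s$, and the ticket of $t$, if it still exists, is held by its block. The move $s$ destroys it, so $w_t=0$.
\end{proof}

\begin{prop}\label{Prop: total}
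The sum of $w_t$ over the moves which are not large is at most $(59\omega)^p+\Lambda^p$.
\end{prop}

\begin{proof}
We may assume that there is some move. Let us call a move \emph{cheap} if $\pi_t\leq\pi^*/(2\cdot4^p)$, and \emph{expensive} otherwise. Let $s$ be the last expensive move. If $s$ is not large, it contributes $w_s\leq\Lambda^p$.

\smallskip

\emph{Expensive moves before $s$.} We have $m_t\leq a_t+(b_t-1)^+$. Also, $w_t/m_t$ is at most $2\sigma_t$ and at most $\pi^*$. Thus,
\[
w_t\leq2a_t\sigma_t+\pi^*(b_t-1)^+.
\]
By Lemmas \ref{Lem: exceptional}(a) and \ref{Lem: price}, the last terms add up to at most
\begin{equation}\label{Eq: expensive}
\pi^*e_s\leq\frac{\pi^*}{\pi_s}(2\omega)^p\leq2(8\omega)^p.
\end{equation}

\emph{Cheap moves which are not large.} Let us say that an optimal block is \emph{visible} if it contains a center just before $t^*$. Exactly $e_{t^*}$ optimal blocks are not visible. Given a cheap move $t$ with $r_t\leq\Lambda$, write $b_t=b_t'+b_t''$, where $b_t'$ counts its exceptional vertices in visible blocks. We claim that
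\begin{equation}\label{Eq: half}
b_t'-1\leq m_t/2.
\end{equation}

We may assume that $b_t'\geq2$. These vertices lie in $B(z_t,r_t)$ and belong to different visible blocks, each of diameter at most $\frac23r_t$. Choose in each of these blocks a point which is a center just before $t^*$. The chosen points are at mutual distance at most $2r_t+\frac43r_t<4r_t$. If $y$ is one of them, then just before $t^*$ the pair $(y,4r_t)$ is a candidate of radius at most $4\Lambda$, and its simplex has dimension at least $b_t'-1$. By Lemma \ref{Lem: peak},
\[
b_t'-1\leq\frac{(4r_t)^p}{\pi^*}=\frac{4^p\pi_t}{\pi^*}\,m_t\leq\frac{m_t}{2}.
\]
This proves \eqref{Eq: half}, whether $t$ comes before or after $t^*$.

It follows that the integer $a_t+b_t''$ is at least $\lceil m_t/2\rceil\geq(m_t+1)/3$. Therefore,
\[
w_t\leq3a_t\sigma_t+3b_t''\sigma_t.
\]
By Lemma \ref{Lem: exceptional}(b), each block which is not visible is counted in $b_t''$ for at most one move with $\sigma_t>0$. Since the moves under consideration are cheap, Lemma \ref{Lem: price} shows that the last terms add up to at most
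\begin{equation}\label{Eq: cheap}
\frac{3e_{t^*}\pi^*}{2\cdot4^p}\leq\frac{3(2\omega)^p}{2\cdot4^p}\leq\omega^p.
\end{equation}

Finally, by Proposition \ref{Prop: ordinary}, \eqref{Eq: expensive} and \eqref{Eq: cheap}, the sum in the statement is at most
\[
\Lambda^p+3(14\omega)^p+2(8\omega)^p+\omega^p\leq\Lambda^p+(59\omega)^p. \qedhere
\]
\end{proof}

\begin{cor}\label{Cor: phase}
The scale is not doubled at the present.
\end{cor}

\begin{proof}
By Lemma \ref{Lem: price} there is an allowed candidate. Let $r$ be the radius of the one chosen in step 3. If there has been a large move, its ticket has value at most $(4\Lambda)^p$ and $r\leq\Lambda$. Otherwise, $r\leq4\Lambda$. In both cases, by \eqref{Eq: potential} and Proposition \ref{Prop: total},
\[
\Phi+r^p\leq(36\Lambda)^p+(59\omega)^p+(4\Lambda)^p+2\Lambda^p\leq(42\Lambda+59\omega)^p.
\]
Since $\omega\leq\Lambda/2$, this is at most $(72\Lambda)^p$.
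\end{proof}

\subsection{The competitive ratio}

\begin{proof}[Proof of Theorem \ref{Th: main}]
For $n\leq k$, all the values of $\rho$ are $0$, no candidate is free and the output consists of singletons.

Any partition of $X_{k+1}$ into at most $k$ blocks puts two points together. Hence, the initial scale is at most $\opt_p(X_{k+1},k)$. By Corollary \ref{Cor: phase}, the scale can be doubled while processing $x_n$ only if $\Lambda<2\opt_p(X_n,k)$. By Remark \ref{Rem: opt}, it follows that $\Lambda\leq4\opt_p(X_n,k)$ when $\Pi_n$ is output, for every $n>k$. By Proposition \ref{Prop: basic}(c) and (d),
\[
\cost_p(\Pi_n)\leq8\,\Phi^{1/p}\leq576\,\Lambda\leq2304\,\opt_p(X_n,k).
\]

The decisions depend only on the centers, their values of $\rho$, the scale and one bit recording whether the phase has had a large move. Decreasing $r$ without changing $\Delta(z,r)$ lowers the price and preserves being free or allowed. Thus, for each $z$ it is enough to try the distances from $z$ to the other centers, rounded up to dyadic numbers. By sorting them, a free candidate or a cheapest allowed one is found in $O(k^2\log(k+1))$ operations. Here, computing a distance, a $p$-th power or a dyadic rounding counts as one operation.

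There are at most $n$ contractions during the first $n$ arrivals. After one doubling, every allowed candidate passes the test in step 3, because $(36\Lambda)^p+(4\Lambda)^p\leq(72\Lambda)^p$. Further doublings only bring $4\Lambda$ up to the smallest radius of a candidate, and they can be done at once. This gives the amortized bound.
\end{proof}

Let the \emph{radius} of a block be the infimum of the radii of the balls of $X$ containing it.

\begin{cor}
Simplex linkage is also $2304$-competitive for the $\ell_p$ norm of the radii of the blocks.
\end{cor}

\begin{proof}
The block of $z$ has radius at most $4\rho(z)$. Hence, the norm of the radii is at most $4\Phi^{1/p}\leq1152\,\opt_p(X_n,k)$. In any partition, the radius of each block is at least half its diameter.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Norm & Blocks & Ratio\\
\hline
Closest pair, Example \ref{Ex: pairs} & $1\leq p<\infty$ & $k$ & $\Omega(k^{1/p})$\\
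\hline
Any dendrogram, Proposition \ref{Prop: dendrogram} & $1\leq p<\infty$ & all $k$ & $\Omega((\log n)^{1/(2p)})$\\
\hline
Charikar et al.\ \cite{CCFM} & $p=\infty$ & $k$ & $O(1)$\\
\hline
Charikar and Panigrahy \cite{CP} & $p=1$ & $O(k)$ & $O(1)$\\
\hline
Simplex linkage, Theorem \ref{Th: main} & $1\leq p<\infty$ & $k$ & $O(1)$\\
\hline
\end{tabular}
\medskip
\caption{Incremental methods, measured against the best partition into at most $k$ blocks.}
\label{table}
\end{table}

\section{Conclusions}

Size, monotonicity and competitiveness are compatible for the sum of diameters and for every $\ell_p$ norm of the diameters or of the radii. The extra clusters of \cite{CP} can be avoided by comparing mergers through the dimension of a Rips simplex.

For finite $p$, the three properties cannot be combined with a fourth one, namely, that the partitions for the different values of $k$ be nested.

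We have determined neither the best constant in Theorem \ref{Th: main} nor the exact growth of the ratio in Proposition \ref{Prop: dendrogram}.

\begin{thebibliography}{99}

\bibitem{BEF} M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni and A. Wiese, \emph{Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries}, Proc. SODA 2023.

\bibitem{CCFM} M. Charikar, C. Chekuri, T. Feder and R. Motwani, \emph{Incremental clustering and dynamic information retrieval}, SIAM J. Comput. \textbf{33} (2004), 1417--1440. Preliminary version in STOC 1997.

\bibitem{CP} M. Charikar and R. Panigrahy, \emph{Clustering to minimize the sum of cluster diameters}, J. Comput. System Sci. \textbf{68} (2004), 417--441. Preliminary version in STOC 2001.

\bibitem{CH} C. Coester and Y. Huang, \emph{Online monotone metric embeddings}, arXiv:2604.27059.

\bibitem{Fo} D. Fotakis, \emph{Incremental algorithms for facility location and $k$-median}, Theoret. Comput. Sci. \textbf{361} (2006), 275--313.

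\bibitem{FK} D. Fotakis and P. Koutris, \emph{Online sum-radii clustering}, arXiv:1109.5325.

\bibitem{HLM} M. Henzinger, D. Leniowski and C. Mathieu, \emph{Dynamic clustering to minimize the sum of radii}, Proc. ESA 2017.

\bibitem{KR} P. Klein and R. Ravi, \emph{A nearly best-possible approximation algorithm for node-weighted Steiner trees}, J. Algorithms \textbf{19} (1995), 104--115.

\bibitem{M1} A. Mart\'inez-P\'erez, \emph{A density-sensitive hierarchical clustering method}, J. Classification \textbf{35} (2018).

\bibitem{M} A. Mart\'inez-P\'erez, \emph{On the properties of $\alpha$-unchaining single linkage hierarchical clustering}, arXiv:1402.4322.

\end{thebibliography}

\end{document}
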